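# Counting the Pieces: How Fast Heavily Corrupted Data Reveal a Random Causal-State Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal states can be recovered from data with sufficiently weak random errors. We ask how much data is needed when the errors are strong and the machine is large. The source is a uniformly random $n$-state flip machine, a binary generalization of the two-state flip process, and it is observed through random substitutions. The flip probability and the noise rate are fixed and known. For every noise rate above an explicit level and below one, we prove that $N=n^\nu$ symbols, with $\nu>1$, carry $n^{\min\{\gamma(\nu-1),1\}+o(1)}$ nats of information about the machine. Here $\gamma\in(0,1)$ solves an explicit equation. Recovering almost all states and transitions is therefore impossible for $\nu<1+1/\gamma$. We also show that an exhaustive-search estimator achieves such recovery for $\nu>2/\gamma$. The exponent of the learning curve is thus determined exactly, and that of recovery to within a factor smaller than two.

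*Keywords:* computational mechanics, causal states, hidden Markov model, random automata, sample complexity, learning curve

## 1. Introduction

The causal states of a process form its smallest optimal predictor (Shalizi and Crutchfield, 2001). Algorithms such as CSSR infer them from a symbol sequence without being given their transition structure (Shalizi and Shalizi, 2004). Real sequences contain errors, however, and one usually wants the states of the source rather than those of its corrupted output.

Henter and Kleijn (2013) showed how different the two can be. Random substitutions turn the two causal states of their *flip process* into infinitely many. Their robust causal states algorithm (RCS) nevertheless converges to the underlying structure, provided the noise changes next-symbol predictions by much less than their separation. This leaves open what stronger noise does, and how much data recovery takes.

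Worst-case machines say little about these questions. A small automaton can hide its structure in a long parity check, which noise attenuates exponentially. We therefore study typical machines, drawn uniformly from an $n$-state family whose two-state members include the flip process.

Each state emits its preferred symbol with probability $p$, and each symbol is then replaced by a fair coin flip with probability $\epsilon$. Both parameters are fixed and known. Put $q=p^2+(1-p)^2$ and $\theta=1-\epsilon$. We call the noise *heavy* if $\theta>0$ and $q(1+\theta^2)<1$. There is then a unique $\gamma\in(0,1)$ with

$$q^\gamma\left(1+\theta^{2\gamma}\right)=1. \tag{1}$$

Our first result is the learning curve under heavy noise. Up to factors $n^{o(1)}$, the information that $N$ symbols carry about the machine grows as $(N/n)^\gamma$ for $N>n$. It reaches the size of the machine at $N=n^{1+1/\gamma}$. A finite-state source thus obeys a power law of the kind usually associated with nonparametric models.

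Second, we show that $n^{2/\gamma+o(1)}$ symbols suffice to recover all but a vanishing fraction of the machine, with high probability. No substitution rate below one prevents recovery from polynomially many symbols, but the degree of the polynomial must diverge as the rate approaches one. We do not close the gap between the recovery exponents $1+1/\gamma$ and $2/\gamma$, and our estimator is not computationally efficient.

Section 2 sets up the model and a counting lemma. Section 3 derives the learning curve, and Section 4 treats recovery. Section 5 evaluates the exponents in an example, Section 6 reviews related work, and Section 7 concludes.

## 2. Background

### 2.1. Flip machines

Fix $p\in(1/2,1)$ and write $\bar p=1-p$ and $\beta=p-\bar p$. A *flip machine* $M=(\sigma,\pi_+,\pi_-)$ consists of labels $\sigma\in\{\pm1\}^n$ and two permutations of the state set $\{1,\dots,n\}$.

Let $S_0$ be uniform, and let $J_1,J_2,\dots$ be independent signs, each equal to $+1$ with probability $p$. The machine runs according to

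$$X_t=\sigma(S_{t-1})J_t,\qquad S_t=\pi_{J_t}(S_{t-1}).$$

The process is stationary. The state and the emitted symbol determine the next state, so $M$ is a probabilistic deterministic finite automaton. The flip process has two states with opposite labels, with $\pi_+$ the identity and $\pi_-$ the swap.

Throughout, $M$ is uniform among the $2^n(n!)^2$ flip machines. By (2) and Lemma 5 below, with probability tending to one it is irreducible and its states have distinct future distributions. Its $n$ states are then exactly the causal states of $X$ (Travers and Crutchfield, 2011).

Let $M'$ be another flip machine and $\phi$ a bijection between the state sets. A state $s$ is *reproduced* if

$$\sigma'(\phi(s))=\sigma(s)\quad\text{and}\quad \pi'_\pm(\phi(s))=\phi(\pi_\pm(s)).$$

The *overlap* of $M$ and $M'$ is the largest fraction of states reproduced by any $\phi$.

### 2.2. Noise and parities

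The learner sees $Y_1^N$, the result of passing $X_1^N$ through independent substitutions. The noise is assumed heavy, and $N=\lceil n^\nu\rceil$ for a fixed $\nu>1$.

For a word $u\in\{0,1\}^L$, let $|u|$ count its ones, and define the parity $\chi_u(x)=\prod_{t:u_t=1}x_t$. Let $\Pi_\pm$ be the transition matrices of $\pi_\pm$, and set

$$A_0=p\Pi_++\bar p\,\Pi_-,\qquad A_1=\operatorname{diag}(\sigma)(p\Pi_+-\bar p\,\Pi_-),\qquad A_u=A_{u_1}\cdots A_{u_L}.$$

For a given machine, $A_u(s,s')=\mathbb E[\chi_u(X)1\{S_L=s'\}\mid S_0=s]$. The mean of $\chi_u(X)$ is therefore $F_u=n^{-1}\mathbf 1^TA_u\mathbf 1$, and that of $\chi_u(Y)$ is $\theta^{|u|}F_u$. The density of $Y_1^L$ relative to the uniform law $U$ is

$$Z(y)=\sum_u\theta^{|u|}F_u\,\chi_u(y).$$

Norms of functions of $y$ refer to $U$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

We use the scales

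$$\lambda=\log n,\qquad b=\lceil\sqrt\lambda\,\rceil,\qquad \omega=\lambda^{b}=n^{o(1)},$$

and write $x\lesssim y$ for $x\le\omega^{O(1)}y$. Implicit constants may depend on all fixed parameters, and $n$ is assumed large.

### 2.3. Walks on the state graph

Let $\tilde p=p^2/q$ and $\tilde A_0=\tilde p\Pi_++(1-\tilde p)\Pi_-$. Let $Q$ be the matrix with all entries $1/n$. We use two known results.

* Fix a polynomial in $\Pi_\pm$ and their transposes, and fix $\delta>0$. With probability $1-O(1/n)$, its norm on $\mathbf 1^\perp$ is at most $\delta$ above its norm in the regular representation of the free group. This is due to Bordenave and Collins (2019), and the rate to Chen et al. (2024).
* In that representation, an element supported on words of length $g$ has norm at most $g+1$ times the Euclidean norm of its coefficients (Haagerup, 1979).

Hence there is a constant $g$ such that, with probability $1-O(1/n)$,

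$$\|A_0^g-Q\|\le\tfrac12,\qquad \|\tilde A_0^g-Q\|\le\tfrac12. \tag{2}$$

Call the graph *tangle-free* if, from each state, the paths of length at most $b$ span an outward-directed tree with at most one extra edge. Breadth-first exploration shows that this fails with probability at most $n\cdot O(4^b/n)^2$. In a tangle-free graph, at most $b+1$ paths of length at most $b$ join two given states, because a path is determined by how often it uses the extra edge.

Let $\mathcal T$ be the event that the graph is tangle-free and satisfies (2). It does not involve $\sigma$, and $\mathbb P(\mathcal T^c)\lesssim1/n$. We write $\mathbb E_{\mathcal T}$ for expectation with the indicator of $\mathcal T$ inserted.

All our moment calculations concern $h\le2b$ stationary walks of length $O(\lambda)$, independent given $M$. Reveal them one after another.

* A *coincidence* occurs when a starting state, or the target of a previously unused edge, has already been visited.
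* A visit is *shared* if its state is visited at least twice in total.
* The *pattern* records which visits have the same state and which steps use the same edge. It forgets the names of the states and the signs $J$.

The visited states and edges form a graph. Its components without undirected cycles are called *tree components*.

**Lemma 1.** *Consider a pattern with $j$ coincidences, $r$ shared visits and $k$ tree components. Then:*

1. *$j\ge h-k$.*
2. *The unshared visits form at most $2(j+h)$ time intervals.*
3. *The pattern has probability at most $2^{O(j+h)}n^{-j}q^{r/2}$.*

*At most $\omega^{O(j+h)}$ patterns with $j$ coincidences can occur on $\mathcal T$.*

*Proof.* Each start and each edge creates either a vertex or a coincidence. The number of vertices minus the number of edges is therefore $h-j$. This difference is at most $k$, which proves 1.

At most $h$ vertices have out-degree zero, so at most $j$ have out-degree two. If a shared visit is followed by an edge used only once, its state either has out-degree two or ends a walk. There are at most $2j+h$ such visits. Each interval of unshared visits begins at a start or just after such a visit, which proves 2.

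It also follows that at least $r-2j-2h$ steps use edges $e$ of multiplicity $m_e\ge2$. Given the signs of the edges, each coincidence hits its prescribed state with probability at most $2/n$. Summing over the signs contributes $\prod_e(p^{m_e}+\bar p^{m_e})$. A factor equals $1$ if $m_e=1$ and is at most $q^{m_e/2}$ otherwise. This proves 3.

For the count, number the vertices in order of discovery. The new edges come in at most $j+h$ stretches, each ending in a coincidence or at the end of a walk. Their endpoints and lengths determine the graph, giving $\lambda^{O(j+h)}$ graphs. A walk is then determined by its position every $b$ steps and at its end, and by the routes between these positions. On $\mathcal T$ this gives $\omega^{O(1)}$ choices per walk. □

Now let each walk carry a word $u$, and *mark* its visit $S_{t-1}$ whenever $u_t=1$. The product of the parities of the walks contains one factor $\sigma(s)$ for each mark at $s$. Its average over $\sigma$ vanishes unless every state has an even number of marks. If every state does, we call the words and the pattern *compatible*.

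Expectations of such products, restricted to any event determined by the walks, are thus bounded by the total probability of the compatible patterns. Every marked visit in a compatible pattern is shared. We will repeatedly use the following facts.

* **(P1)** Suppose the walks come in pairs that carry the same word. For $x>0$, the sum of $\prod_i x^{|u_i|}$ over compatible choices, with one word per pair, is at most $(1+x)^{r/2}$.
* **(P2)** If no walk has more than $D$ consecutive unmarked visits, then a compatible pattern has at most $2D(j+h)$ unshared visits.
* **(P3)** In a tree component no walk revisits a state, and two walks that meet do so along a single common subpath. In particular, a walk with a mark cannot be alone in a tree component of a compatible pattern.

## 3. Limits on learning from noisy data

### 3.1. The learning curve

We measure what the data reveal by the mutual information $I(M;Y_1^N)$. This is also the expected total log-loss that the Bayes-optimal sequential predictor incurs beyond a predictor that knows $M$.

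**Theorem 1.** *Let $M$ be a uniformly random $n$-state flip machine observed in heavy noise, and let $\gamma$ solve (1). For fixed $\nu>1$ and $N=\lceil n^\nu\rceil$,*

$$I(M;Y_1^N)=n^{\min\{\gamma(\nu-1),\,1\}+o(1)}.$$

The upper bound holds because only about $(N/n)^\gamma$ parities rise above the sampling error, and these suffice for prediction. The lower bound holds because that many parities carry essentially different information.

### 3.2. Few parities are visible

**Lemma 2.** *For windows of length $O(\lambda)$, put $v_u=\theta^{2|u|}\mathbb E_{\mathcal T}F_u^2$. Then*

$$\sum_{u\ne0}v_u^\gamma\lesssim n^{-\gamma},\qquad \mathbb E_{\mathcal T}\|Z-1\|_2^2\lesssim n^{-1},\qquad \mathbb E_{\mathcal T}\,U(Z<\tfrac14)\lesssim n^{-1/\gamma}.$$

*Proof.* Write $F_u^2$ using two walks that both carry $u$. For $u\neq0$, a compatible pattern has $j\ge1$. Subadditivity of $x\mapsto x^\gamma$, Lemma 1 and (P1) give

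$$\sum_{u\ne0}v_u^\gamma\le\sum_{\text{patterns with }j\ge1}2^{O(j)}n^{-\gamma j}\left[q^\gamma(1+\theta^{2\gamma})\right]^{r/2}\lesssim n^{-\gamma}.$$

Next define $\theta_c\in(\theta,1)$ by $q(1+\theta_c^2)=1$, and let $Z_c$ be the density at that lower noise level. For a fixed integer $m$, expand $\|Z_c-1\|_2^{2m}$ using $2m$ marked walks. By (P3) there are at most $m$ tree components, so $j\ge m$. Now (P1) yields

$$\mathbb E_{\mathcal T}\|Z_c-1\|_2^{2m}\lesssim n^{-m}. \tag{3}$$

Since $\|Z-1\|_2\le\|Z_c-1\|_2$, the second bound follows.

For the third, let $\rho=\theta/\theta_c$, and let $\mathcal N$ be the noise operator that multiplies $\chi_u$ by $\rho^{|u|}$. Then $Z=\mathcal NZ_c$. The hypercontractive inequality (Bonami, 1970) states that $\|\mathcal Nf\|_a\le\|f\|_{1+\rho^2(a-1)}$ for $a\ge1$.

Let $f$ be the indicator of $\{Z_c<1/2\}$. As $Z\ge(1-\mathcal Nf)/2$, we get

$$U(Z<\tfrac14)\le U(\mathcal Nf>\tfrac12)\le2^a\,U(Z_c<\tfrac12)^{a/(1+\rho^2(a-1))}.$$

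By (1),

$$\theta^2<\theta^{2\gamma}=(1+\theta_c^2)^\gamma-1\le\gamma\theta_c^2 .$$

Thus $\rho^2<\gamma$, and the exponent above exceeds $1/\gamma$ for a large fixed $a$. Chebyshev's inequality and (3) with $m\ge1/\gamma$ finish the proof. □

### 3.3. Short windows suffice

Define the forward matrices $W_y=\prod_t(A_0+\theta y_tA_1)$. For $y$ of length $L$,

$$W_y(s,s')=2^L\,\mathbb P(Y_1^L=y,\,S_L=s'\mid S_0=s,M).$$

The initial state is forgotten when $W_y$ is nearly of rank one. Let $\Delta(y)$ be the product of its two largest singular values. This is the norm of the exterior square of $W_y$, so $\Delta(yy')\le\Delta(y)\Delta(y')$.

**Lemma 3.** *For each $\delta\in(0,1/4)$ there are a length $L=O(\lambda)$ and an event $\mathcal G\subset\mathcal T$ with $\mathbb P(\mathcal G^c)\le n^{-1+4\delta}$, such that on $\mathcal G$ the words $y$ of length $L$ satisfy $\mathbb E_U\Delta(y)\le1/(nN)$.*

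*Proof.* Choose $L_0=O(\lambda)$ so that both $[q(1+\theta^2)]^{L_0/2}$ and, on $\mathcal T$, $\|A_0^{L_0}-Q\|$ are at most $n^{-2}$. For words of length $L_0$ or $3L_0$, consider

$$f=\mathbb E_U\|W_y\|_F^2=\sum_u\theta^{2|u|}\|A_u\|_F^2.$$

Here $\|A_u\|_F^2$ is $n^2$ times the mean of $\chi_u(X)\chi_u(X')$ over two walks, restricted to the event that they have the same start and the same end.

Expand $f^m$ using $m$ such pairs. In each pair the second start is a coincidence. If a pair has no further coincidence, its two walks are identical and contribute at least $2L_0$ shared visits. By (P1), each pair therefore costs a factor $n^{-2}$ in either case. Hence $\mathbb E_{\mathcal T}f^m\lesssim1$ for every fixed $m$.

For $y$ of length $3L_0$, with first and last thirds $y'$ and $y''$, write

$$W_y=W_{y'}A_0^{L_0}W_{y''}+W_y^\flat. \tag{4}$$

The remainder collects the words $u$ with a mark in the middle third. We claim that $f^\flat=\mathbb E_U\|W^\flat_y\|_F^2$ satisfies $\mathbb E_{\mathcal T}f^\flat\lesssim1/n$. Patterns with $j\ge3$ contribute at most this much.

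If $j\le2$, the second walk has at most one stretch of new edges, since it must end on the first walk. If it revisits an interior vertex of that stretch, it must also revisit all later ones. Its unshared visits therefore form a single interval. A mark in the middle third then forces $r\ge L_0$, and the choice of $L_0$ proves the claim.

Let $\mathcal G$ be the part of $\mathcal T$ on which $f\le n^\delta$ for both lengths and $f^\flat\le n^{-3\delta}$. Markov's inequality gives the stated probability.

Replacing $A_0^{L_0}$ by $Q$ makes the first term of (4) have rank one. On $\mathcal G$, the second singular value of $W_y$ thus has mean square $O(n^{-3\delta})$, and the first has mean square at most $n^\delta$. So $\mathbb E_U\Delta=O(n^{-\delta})$. Blocks are independent under $U$, and concatenating a sufficiently large constant number of them proves the lemma. □

*Proof of the upper bound in Theorem 1.* The entropy of $M$ is $O(n\log n)$, so we may assume $\nu\le1+1/\gamma$. Take $\delta$, $L$ and $\mathcal G$ from Lemma 3.

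Let $\mathcal K$ consist of the nonzero words of length $L+1$ with $v_u\ge1/N$. Lemma 2 gives

$$|\mathcal K|+N\sum_{u\notin\mathcal K,\ u\ne0}v_u\lesssim(N/n)^\gamma.$$

Summarize $M$ by the indicator of $\mathcal G$ and the numbers $\theta^{|u|}F_u$ for $u\in\mathcal K$, rounded to multiples of $1/N$. The summary has entropy $\lesssim(N/n)^\gamma$. Together with the constant term, it defines a function $\hat Z$ on windows of length $L+1$ with

$$\mathbb E_{\mathcal T}\|\hat Z-Z\|_2^2\lesssim(N/n)^\gamma/N.$$

For a history $y$ of length $L$, we compare three predictions of the probability that the next symbol is $+1$:

* $P_s(y)$ is the true probability given $y$ and the state $s$ preceding it.
* $P(y)$ is the true probability given $y$ alone.
* $\hat P(y)$ is $\hat Z(y{+})/(\hat Z(y{+})+\hat Z(y{-}))$ clipped to $[\bar p,p]$, or $1/2$ if the denominator is not positive.

All three lie in $[\bar p,p]$. Histories with $Z(y)<1/4$ have probability at most $U(Z<1/4)$, and we set them aside.

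Let $e(y)$ be the sum of $|\hat Z-Z|$ over the two extensions of $y$. Then $|\hat P(y)-P(y)|=O(e(y)/Z(y))$. The remaining histories therefore contribute $O(\|\hat Z-Z\|_2^2)$ to the mean of $(\hat P-P)^2$.

Next write $Z_s(y)=(W_y\mathbf 1)(s)$, so that $Z$ is the average of the $Z_s$. The entries of $W_{+}\mathbf 1$ lie in $[0,2]$, and hence

$$|Z_s(y{+})Z_{s'}(y)-Z_s(y)Z_{s'}(y{+})|\le2n\Delta(y).$$

Averaging over $s'$ gives $Z_s(y)|P_s(y)-P(y)|\le n\Delta(y)/Z(y)$. On $\mathcal G$, the remaining histories thus contribute $O(1/N)$ to the mean of $|P_s-P|$.

Now predict the whole sequence using $\hat P$, with fair guesses for the first $L$ symbols. By convexity, the expected divergence of each later true prediction from $\hat P$ is at most that of $P_s$ from $\hat P$. The latter divergence is $O((P_s-\hat P)^2)$. On $\mathcal G$, the total divergence bounds the information left after the summary is given. Off $\mathcal G$ we use the bound $O(n\log n)$. Altogether,

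$$I(M;Y_1^N)\lesssim(N/n)^\gamma+Nn^{-1/\gamma}+n^{4\delta}.$$

For $\nu\le1+1/\gamma$ we have $\nu-1/\gamma\le\gamma(\nu-1)$. Since $\delta$ is arbitrary, the bound follows. □

### 3.4. Visible parities carry different information

Put $\tau=(q\theta^2)^\gamma$, so that $1-\tau=q^\gamma$. For $L$ a multiple of $b$, let $\mathcal U$ consist of the words with exactly $\lfloor\tau b\rfloor$ ones in each consecutive block of length $b$. Write

$$K=|\mathcal U|,\qquad v=q^L\theta^{2|u|}\quad(u\in\mathcal U).$$

The binary entropy of $\tau$ equals $-\gamma\log(q\theta^{2\tau})$. For every fixed $\kappa>0$, we can therefore choose $L=O(\lambda)$ such that

$$n^\kappa\le K\le2^bn^\kappa,\qquad v=n^{-\kappa/\gamma+o(1)}. \tag{5}$$

Define a $K\times n$ matrix $R$ and an $n\times K$ matrix $B$ by

$$R(u,s)=\frac{(\mathbf 1^TA_u)(s)}{\sqrt{Kq^L}},\qquad B(s,u)=\frac{(A_u\mathbf 1)(s)}{\sqrt{Kq^L}}.$$

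They describe how a state correlates with past and future parities, respectively.

**Lemma 4.** *On $\mathcal T$, outside an event of probability $n^{-\log\lambda}$,*

$$\|R\|^2,\ \|B\|^2\lesssim\max\{1,n/K\}.$$

*The same holds if $\sigma$ is set to zero on a random set independent of $M$.*

*Proof.* Let $m=b$. The $(u,u')$ entry of $RR^T$ is $n^2/(Kq^L)$ times the mean of $\chi_u(X)\chi_{u'}(X')$ over two walks, restricted to a common end. Thus $\operatorname{tr}(RR^T)^m$ involves $m$ pairs of walks arranged cyclically. Each of the $m$ words is carried by one walk in each of two consecutive pairs. By (P2), a compatible pattern has probability at most $\omega^{O(j+m)}n^{-j}q^{mL}$.

Suppose the pattern has $k\ge1$ tree components. Each component contains a whole pair, so $k\le m$. The words link all components into a connected graph. Choose a spanning tree of this graph, rooted at a tree component.

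In any other tree component, the word linking it to its parent is carried by exactly one walk, and that walk revisits no state. Compatibility determines this word from the other words in the component. Working from the leaves to the root, we find at most $K^{m-k+1}$ compatible choices of words.

Since $j\ge2m-k$, these patterns contribute at most $\omega^{O(m)}n(n/K)^{k-1}$ to the expected trace. Patterns with $k=0$ contribute at most $\omega^{O(m)}$. Hence

$$\mathbb E_{\mathcal T}\operatorname{tr}(RR^T)^m\le\omega^{O(m)}\,n\max\{1,n/K\}^m.$$

Now $n^{1/m}\le\omega$ and $\omega^{-m}\le n^{-\log\lambda}$, so Markov's inequality gives the bound for $R$. For $B$, replace common ends by common starts. Setting labels to zero only removes terms from these bounds. □

*Proof of the lower bound in Theorem 1.* Use (5) with $0<\kappa<\min\{1,\gamma(\nu-1)\}$. All quantities below are at most $n^{O(1)}$, so the exceptional event in Lemma 4 can be ignored.

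Let $f=R\sigma$. Since $A_1\mathbf 1=\beta\sigma$,

$$f(u)=\frac{nF_{u1}}{\beta\sqrt{Kq^L}},$$

where $u1$ denotes $u$ followed by a one. Lemma 1 and (P2) give $\mathbb E_{\mathcal T}\|f\|^2\lesssim n$.

By (2), the empirical mean of $\chi_{u1}(Y)$ over the sample has variance $O(\lambda/N)$. Rescaling these means gives an estimate $\hat f$ such that, for some $c>0$,

$$\mathbb E_{\mathcal T}\|\hat f-f\|^2\lesssim\frac{n^2}{vN}\le n^{1-c}. \tag{6}$$

Put each state in a set $\Omega$ independently with probability $1/L$. Let $\mathcal S$ consist of $\Omega$, both permutations, and the labels outside $\Omega$. Write $\sigma_\Omega=\sigma1_\Omega$, and let $R^\circ$ be $R$ computed with the labels in $\Omega$ set to zero. Then $R^\circ$ is determined by $\mathcal S$. We claim that

$$\mathbb E_{\mathcal T}\langle R^\circ\sigma_\Omega,f\rangle\ge n^{1-o(1)}. \tag{7}$$

The left side is $n^2/(Kq^L)$ times a sum over $u$ of expectations involving two walks. Both carry $u$ and an additional label factor at the final state. The first walk must avoid $\Omega$ at the marks of $u$ and end in $\Omega$.

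By (P2), patterns with $j\ge2$ contribute $\lesssim1$ in absolute value. If $j=1$, then (P3) forces the walks to coincide from their first mark onward. Their signs $J$ then cancel, so all these contributions are nonnegative.

The walks are identical with probability $q^L/n$ for every machine. Given this event, $\mathcal T$ holds and no state is revisited, with probability $1-o(1)$. The condition on $\Omega$ then has probability at least $L^{-1}(1-1/L)^L$. This proves (7).

Given $\mathcal S$, the labels in $\Omega$ are independent fair signs. Hence

$$\mathbb E_{\mathcal T}\|R^\circ\sigma_\Omega\|^2\le\mathbb E_{\mathcal T}\|R^\circ\|_F^2\le K\,\mathbb E_{\mathcal T}\|R^\circ\|^2\lesssim n.$$

By (6), we may therefore replace $f$ by $\hat f$ in (7). We may then replace $\sigma_\Omega$ by $\bar\sigma=\mathbb E[\sigma_\Omega\mid Y_1^N,\mathcal S]$. The Cauchy–Schwarz inequality and Lemma 4 give

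$$n^{2-o(1)}\lesssim\mathbb E\|\bar\sigma\|^2\cdot\frac nK\cdot n.$$

Finally, conditional independence of the labels and Pinsker's inequality yield

$$I(M;Y_1^N)\ge I(\sigma_\Omega;Y_1^N\mid\mathcal S)\ge\tfrac12\mathbb E\|\bar\sigma\|^2\ge n^{\kappa-o(1)}.$$

Letting $\kappa$ approach its upper limit completes the proof. □

## 4. Recovering the causal states

Theorem 1 measures how much the data reveal, but does not show that they single out one machine. For this we combine about $n$ past parities with about $n$ future parities. If two typical machines have similar joint statistics, they must then be nearly isomorphic.

### 4.1. A matched-filter estimator

Use (5) with $\kappa=1$, and put

$$\ell=\lceil\lambda^{3/4}\rceil,\qquad d=\lceil(\log\lambda)^2\rceil,\qquad\Lambda=2L+\ell.$$

Let $\mathcal V$ consist of the words $uzu'$ with $u,u'\in\mathcal U$ and $z\in\{0,1\}^\ell$. The *fingerprint* of $M$ is the vector

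$$H(a)=\frac{nF_a}{\sqrt{|\mathcal V|q^\Lambda}},\qquad a\in\mathcal V.$$

For fixed $z$, its entries form the matrix

$$H_z=(2q)^{-\ell/2}RA_zB. \tag{8}$$

For a clean word $w$ of length $\ell$, let $T_w(s,s')$ be the probability of emitting $w$ from $s$ and ending at $s'$. Thus $A_z=\sum_w\chi_z(w)T_w$.

Call independent signs *tilted* if each equals $+1$ with probability $\tilde p$. Take two states, possibly of different machines, and apply the same $d-2$ tilted signs to both. Let $\operatorname{dist}(s,s')$ be the probability that the labels reached differ. This distance satisfies the triangle inequality.

For a large constant $C$, call a machine *regular* if it satisfies $\mathcal T$ and the following conditions:

1. $\|R\|,\|B\|\le\omega^C$.
2. $\sum_w(\mathbf 1^TT_w)(s)^2\le\omega^Cq^\ell$ for every $s$.
3. $\|Z-1\|_2^2\le\omega^C/n$ for windows of length $\Lambda$.
4. $\|H\|^2\ge\beta^2n/2$.
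5. $\operatorname{dist}(s,s')\ge1/4$ for all $s\ne s'$.

For a candidate $M'$ with fingerprint $H'$, define

$$\varphi_{M'}(y)=\frac{n}{\sqrt{|\mathcal V|q^\Lambda}}\sum_{a\in\mathcal V}H'(a)\,\theta^{-|a|}\chi_a(y).$$

Under the true machine, this function has mean $\langle H,H'\rangle$. The *score* of $M'$ is the average of $\varphi_{M'}$ over the observed windows that start at multiples of $\lceil\lambda^2\rceil$. Our estimator returns a regular machine of maximal score.

**Lemma 5.** *With probability tending to one, $M$ is regular.*

*Proof.* Conditions 1 and 3 follow from Lemmas 4 and 2.

For condition 2, take $m=b$ and consider $2m$ walks with a common end. Here $j\ge2m-1$ and $r\le2m(\ell+1)$. Since $2q>1$, (P1) with $x=1$ gives

$$\mathbb E_{\mathcal T}\sum_s\Big(\sum_z(\mathbf 1^TA_z)(s)^2\Big)^m\le n\,\omega^{O(m)}(2q)^{m\ell}.$$

By Parseval's identity, the inner sum equals $2^\ell\sum_w(\mathbf 1^TT_w)(s)^2$. Markov's inequality now gives the condition.

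For condition 4, write $F_a^2$ using two walks. Separate the event $\mathcal C_a$ that they use the same states and edges from their first marked visit to their last. For every machine, this event contributes at least $\beta^2q^\Lambda/n$. Indeed, all factors cancel except the last two signs $J$, whose product has mean $\beta^2$. Let $E_a$ denote the remaining contribution.

Expand $E_aE_{a'}$ using four walks. By (P3), compatible patterns have $j\ge2$. If $j=2$, there are two tree components with two walks each, and in each component the two sets of marks are translates of one another.

The two walks carrying $a$ cannot share such a component, as that would imply $\mathcal C_a$. So when $j=2$, the pattern and $a$ determine $a'$. Applying (P2) with $D=O(\ell)$, we obtain

$$\mathbb E_{\mathcal T}\Big(\sum_aE_a\Big)^2\le n^{o(1)}q^{2\Lambda}\left(|\mathcal V|n^{-2}+|\mathcal V|^2n^{-3}\right).$$

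Thus $\|H\|^2$ is at least $\beta^2n$ plus an error of mean square at most $n^{1+o(1)}$ on $\mathcal T$. Condition 4 follows.

For condition 5, fix a tangle-free graph and states $s\ne s'$. Permutations keep the two walks at different states, so $\operatorname{dist}(s,s')$ has mean $1/2$ over the labels. Changing one label changes the distance by at most the sum of the probabilities that the two walks end at that state. These bounds sum to $2$, and each is $O(b\tilde p^{\,d})$ by tangle-freeness. The bounded-differences inequality gives failure probability $\exp(-c\,\tilde p^{-d}/b)=o(n^{-2})$ for some $c>0$. A union bound completes the proof. □

### 4.2. Fingerprints determine structure

**Lemma 6.** *Fix $c>0$. For large $n$, any regular machines $M,M'$ with $\langle H,H'\rangle\ge cn$ have overlap at least $1-3/d$.*

*Proof.* Let $G=R^TR'$ and $G_*=BB'^T$. By (8) and Parseval's identity,

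$$\langle H,H'\rangle=\sum_{s,s',x,x'}G(s,s')\,\Phi(s,s';x,x')\,G_*(x,x'),$$

where

$$\Phi(s,s';x,x')=q^{-\ell}\sum_wT_w(s,x)T'_w(s',x').$$

The matrix $\Phi$ is nonnegative. Its column sums are at most $\omega^C$, by condition 2 and Cauchy–Schwarz.

Let $\tilde P_s$ be the law of the emitted word when the signs are tilted and the initial state is $s$. For words of length $\ell$, $\tilde P_s(w)$ is $q^{-\ell}$ times the square of the original probability. The row sums of $\Phi$ are therefore the Hellinger affinities

$$\Psi(s,s')=\sum_w\sqrt{\tilde P_s(w)\tilde P'_{s'}(w)}.$$

By condition 1, each row of $G$ has norm $\lesssim1$, and $\|G_*\|_F^2\lesssim n$. Cauchy–Schwarz with weights $\Phi$ gives

$$\langle H,H'\rangle^2\lesssim n\sum_s\max_{s'}\Psi(s,s').$$

Consequently,

$$\frac1n\sum_s\max_{s'}\Psi(s,s')\ge\omega^{-O(1)}. \tag{9}$$

Put $\xi=(1-\tilde p)/10$. Call $s$ *matched* to a state $s'$ of $M'$ if, under common tilted signs, their labels agree at all steps $0,\dots,d-1$ with probability at least $1-\xi$. Let $\zeta$ be the fraction of states of $M$ without a match. We show that $\zeta<1/d$.

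While the labels agree, the two machines have the same next-symbol law. At the first disagreement, the affinity is multiplied by $2\sqrt{\tilde p(1-\tilde p)}<1$. Thus an unmatched state has $d$-step affinity at most $e^{-c_0}$ with every state of $M'$, for a constant $c_0>0$.

Let $k=\lfloor\ell/d\rfloor$. Let $V$ count the times among $0,d,\dots,(k-1)d$ at which the walk in $M$ is at an unmatched state. Induction over blocks gives

$$\sum_w\sqrt{\tilde P_s(w)\tilde P'_{s'}(w)}\;e^{c_0V}\le1.$$

Split the words according to whether $V>\zeta k/2$, and apply Cauchy–Schwarz to the remaining ones. This gives

$$\Psi(s,s')\le e^{-c_0\zeta k/2}+\tilde P_s(V\le\zeta k/2)^{1/2}. \tag{10}$$

Suppose $\zeta\ge1/d$. Let $\Gamma$ be diagonal, with entry $e^{-1/2}$ at unmatched states and $1$ elsewhere. By (2),

$$\|\Gamma\tilde A_0^d\Gamma\|\le1-\zeta(1-e^{-1})+2^{-\lfloor d/g\rfloor}\le1-0.6\,\zeta.$$

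For the tilted walk from a uniform state, it follows that $\mathbb Ee^{-V}\le(1-0.6\zeta)^{k-1}$. Hence $V\le\zeta k/2$ with probability at most $2e^{-\zeta k/10}$.

By (10), the left side of (9) is then at most $3\exp(-c_1\ell/d^2)$ for some $c_1>0$. This contradicts (9), because $\log\omega=o(\ell/d^2)$.

Now choose a match $\phi(s)$ for each matched state. It has the same label as $s$. Two states with the same match have distance at most $2\xi$, so $\phi$ is injective by condition 5.

If both $s$ and $\pi_\pm(s)$ are matched, conditioning on the first sign gives

$$\operatorname{dist}\big(\pi'_\pm(\phi(s)),\,\phi(\pi_\pm(s))\big)\le\frac{\xi}{1-\tilde p}+\xi<\frac14.$$

These two states of $M'$ are therefore equal. Any extension of $\phi$ to a bijection reproduces all but at most $3\zeta n$ states. □

### 4.3. The data needed for recovery

**Theorem 2.** *Let $M$ be a uniformly random $n$-state flip machine observed in heavy noise, with $n$, $p$ and $\epsilon$ known. Let $N=\lceil n^\nu\rceil$ for fixed $\nu>1$.*

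1. *If $\nu<1+1/\gamma$, then for every estimator and every fixed $x>1/2$, the probability of attaining overlap at least $x$ tends to zero.*
2. *If $\nu>2/\gamma$, then the estimator of Section 4.1 attains overlap $1-o(1)$ with probability tending to one.*

*Proof.* Fix a candidate $M'$. A union bound over bijections and sets of reproduced states shows that its overlap with $M$ is at least $x$ with probability at most

$$n!\,2^n\left(\frac{(n-\lceil xn\rceil)!}{n!}\right)^2\le\exp\big(-(2x-1)n\log n+O(n)\big).$$

By Fano's inequality, any estimator succeeds with probability at most

$$\frac{I(M;Y_1^N)+\log2}{(2x-1)n\log n-O(n)}.$$

Theorem 1 now gives the first claim.

For the second, assume that $M$ is regular, and let $M'$ be any regular candidate. By (5), the factor multiplying $H'(a)\chi_a$ in $\varphi_{M'}$ is

$$\frac{n}{Kv}\,e^{O(\ell)}=n^{1/\gamma+o(1)}.$$

By (8), each $H'_z$ has operator norm at most $n^{o(1)}$ and rank at most $n$. The vector $(\chi_u(y))_{u\in\mathcal U}$ has norm $\sqrt K$. Therefore

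$$\|\varphi_{M'}\|_2^2\le n^{1+2/\gamma+o(1)},\qquad\|\varphi_{M'}\|_\infty\le n^{1+1/\gamma+o(1)}.$$

Condition 3 transfers the first bound to the true window law:

$$\mathbb E_U[Z\varphi_{M'}^2]\le\|\varphi_{M'}\|_2^2+\|Z-1\|_2\,\|\varphi_{M'}\|_\infty\|\varphi_{M'}\|_2\le n^{1+2/\gamma+o(1)}.$$

By (2), the $n^{\nu-o(1)}$ windows used in the scores are jointly within total variation $o(1)$ of independent ones. For independent windows, Bernstein's inequality bounds the probability that a given score deviates from its mean by $\beta^2n/8$ by

$$2\exp\left(-n^{\nu-o(1)}\min\{n^{1-2/\gamma},\,n^{-1/\gamma}\}\right)=2\exp\left(-n^{\nu+1-2/\gamma-o(1)}\right).$$

For $\nu>2/\gamma$, this survives a union bound over all $e^{O(n\log n)}$ candidates. The true machine has mean score at least $\beta^2n/2$. The winner thus satisfies $\langle H,H'\rangle\ge\beta^2n/4$, and Lemma 6 applies. □

A learner can always add substitutions to its data, and $\gamma\to1$ at the boundary of the heavy range. It follows that $n^{2+\delta}$ symbols suffice at every lighter known noise level, for any $\delta>0$.

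## 5. A numerical example

The experiment of Henter and Kleijn (2013) uses flip probability $1/3$ and $\epsilon=0.2$. For this flip probability $q=5/9$, and the noise is heavy once $\epsilon>1-\sqrt{0.8}\approx0.106$. Their parameters thus fall in our range. For large random machines with the same flip probability, (1) gives the following rounded exponents.

| $\epsilon$ | Learning-curve exponent $\gamma$ | Recovery impossible below | Recovery possible above |
|---|---|---|---|
| 0.2 | 0.878 | $n^{2.14}$ | $n^{2.28}$ |
| 0.5 | 0.609 | $n^{2.64}$ | $n^{3.29}$ |
| 0.9 | 0.333 | $n^{4.01}$ | $n^{6.01}$ |

Even the moderate noise of that experiment forces every method to use more than quadratically many symbols on large machines.

The exponents grow slowly as the noise increases. For fixed $p$ and $\theta\to0$, equation (1) gives $\theta^{2\gamma}\sim\gamma\log(1/q)$, and hence

$$\frac1\gamma\sim\frac{2\log(1/\theta)}{\log\log(1/\theta)}.$$

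Theorem 2 shows that this is the true order of the recovery exponent. The iterated logarithm appears because the useful parities become longer and sparser as the noise grows.

## 6. Related approaches

The closest recovery results for noisy symbol sequences concern a fixed source and weak noise. RCS (Henter and Kleijn, 2013) is one example. Collet et al. (2008) likewise recover the context tree of a variable-length chain when the flip rate is small enough. For uncorrupted data, Wieczyński (2026) proves that block distributions stably determine the machine on classes with prescribed separation margins. These results cover sources outside our family, but do not determine how the data requirement scales with machine size under strong noise.

The matrices $H_z$ are weighted blocks of a Hankel matrix, as used in spectral learning of hidden Markov models (Hsu et al., 2012). Huang et al. (2016) show that windows of logarithmic length identify generic models. Sharan et al. (2017) give polynomial guarantees for certain sparse models, and impossibility results for random regular graphs of large degree. Cheng (2026) learns random deterministic automata in polynomial time from uncorrupted words with terminal labels. None of these works gives matching exponents as a function of a noise rate.

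Bialek et al. (2001) associate logarithmic information growth with finite-parameter models, and power laws with nonparametric ones. Theorem 1 shows a finite family following a power law over a polynomial range of sample sizes, with an exponent set by the noise.

Several of our tools are borrowed. Coincidence counting goes back to Broder and Shamir (1987), and the counting of tangle-free paths follows Bordenave (2020). Bounding information through a finite summary is the method of Yang and Barron (1999). Exterior products were used for filter stability by Atar and Zeitouni (1997). The matrix $\Phi$ is a mixed version of the transfer operator of Fannes et al. (1992).

## 7. Conclusions

For random flip machines with known parameters, the cost of heavy substitution noise is governed by the root $\gamma$ of (1). It gives the exact exponent of the learning curve, and it places the data requirement for recovering the causal states between $n^{1+1/\gamma-o(1)}$ and $n^{2/\gamma+o(1)}$.

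We expect the lower exponent to be the correct one, but have not proved this. Lemma 6 uses about $n^2$ parities, whereas the lower exponent would require identifying the machine from about $n$. Efficient estimators, larger alphabets, and insertions and deletions also remain to be treated.
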